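\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\br}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Constraint Violation in Stochastic\\ Compositely Regularized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the splitting constraint $Fx=z$ can be enforced when minimizing $\ex[l(x,\xi)]+r_1(x)+r_2(Fx)$. For their method \textsf{SPDPEG}, Lin, Qiao, Zhang, Feng and Zhang bound the objective error and the constraint violation by a common rate, $O(1/\sqrt t)$ for convex losses and $O(1/t)$ for strongly convex losses, with no dependence on the Lipschitz constant of $r_2$. We show that the two violation bounds can be improved by a factor of $\sqrt t$, and by no more. More generally, we determine the minimax violation of randomized algorithms that use $n$ stochastic gradients and $t$ splitting operations. For a $\mu$-strongly convex loss with gradient variance $\sigma^2$, it contains the term $\sigma\|F\|/(\mu t\sqrt n)$, which is the \emph{product} of a statistical rate and a computational rate. Noise in the loss therefore slows the enforcement of a noiseless constraint from $t^{-2}$ to $t^{-3/2}$, and the two oracle budgets cannot be optimized separately. The lower bound holds for Gaussian data, and even for the norm of the expected residual. For a Gaussian model with an affine constraint we also find the minimax root-mean-square violation exactly: it is $\sigma\|F\|/(\mu(2t+1)\sqrt n)$.
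\end{abstract}

\section{Introduction}
This paper concerns the limits of first-order methods for the problem
\begin{equation}\label{prob}
P^*=\min_{x\in\XCal}P(x),\qquad P(x)=l(x)+r_1(x)+r_2(Fx),\qquad l(x)=\ex_\xi[l(x,\xi)].
\end{equation}
Here $\XCal$ is convex and compact, $l$ is a smooth convex loss that is available through samples, $r_1$ and $r_2$ are convex regularizers, and $F$ is a matrix. Fused Lasso and graph-guided regression are the usual examples. Since the proximal mapping of $r_2\circ F$ is rarely available, one passes to the split problem
\begin{equation}\label{split}
\min_{x\in\XCal,\,z}\ l(x)+r_1(x)+r_2(z)\qquad\text{s.t.}\quad Fx=z.
\end{equation}
A random output $(\tilde x,\tilde z)$ then has two errors. Following Lin et al.\ \cite{Lin}, we measure them by
\[
\Delta=\ex\big[l(\tilde x)+r_1(\tilde x)+r_2(\tilde z)\big]-P^*,\qquad
V=\big\|F\,\ex[\tilde x]-\ex[\tilde z]\big\|.
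\]

After $t$ iterations, the method \textsf{SPDPEG} of \cite{Lin} has $|\Delta|,V=O(1/\sqrt t)$. For strongly convex $l$ it has $|\Delta|,V=O(\log(t)/t)$, which improves to $O(1/t)$ under weighted averaging if the dual iterates are bounded. The constants involve the norm of an optimal multiplier, but not the Lipschitz constant of $r_2$. This is what makes a bound on $V$ meaningful. Any method can obtain $V=0$ by returning $\tilde z=F\tilde x$, but it may then pay for the old residual in $\Delta$, multiplied by that Lipschitz constant. The price can be arbitrarily high, a hard constraint being the limiting case.

The rates $1/\sqrt t$ and $1/t$ for $\Delta$ are optimal already when $r_2=0$ \cite{NY,Agarwal}. That says nothing about $V$. The constraint contains no randomness, and with exact gradients and strong convexity its violation can be made $O(1/t^2)$ \cite{Xu}. One might hope that noise harms only the objective, especially since the expectation in $V$ is inside the norm and fluctuations can cancel.

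\textbf{Our contribution:} We show that noise harms feasibility for every algorithm, and we determine by how much. Suppose that $n$ stochastic gradients and $t$ splitting operations are allowed. Let $D$ bound the diameter of $\XCal$, let $R$ bound the norm of a multiplier, and let $\kappa$ be the condition number of $l$. Up to absolute constants, one of them in the exponent, the minimax violation is
\begin{equation}\label{law}
\frac{\|F\|}{t}\cdot\min\left\{D,\ De^{-\Theta(n/\sqrt\kappa)}+\frac{\sigma}{\mu\sqrt n}+\frac{R\|F\|}{\mu t}\right\}.
\end{equation}
For $n=t$ this is $\Theta(t^{-3/2})$, and without strong convexity it is $\Theta(1/t)$. The main new statements are the lower bounds for the two terms that involve both $n$ and $t$. They cannot be obtained by taking the worse of a hard sampling problem and a hard linear system; both difficulties have to act on the same unknown vector. We also obtain an exact minimax value in a Gaussian model, a single instance that is hard for infinitely many $t$, and a new term in the minimax error of problem~\eqref{prob} itself.

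\textbf{Related work:} One line of work proves lower bounds for deterministic problems. Nemirovski \cite{Nem} determined the complexity of linear operator equations. The closest result to ours is that of Ouyang and Xu \cite{OX}. For deterministic methods they prove a violation bound $\Omega(\|F\|\|x^*\|/t)$ in the convex case, and a distance bound $\Omega(\|F\|\|\lambda^*\|/(\mu t))$ in the strongly convex case. The two terms of \eqref{law} that do not involve $n$ are versions of these bounds for randomized methods. Their oracle is exact and returns gradients and matrix products together, so it does not show the interaction of two budgets. Lower bounds for randomized matrix-vector algorithms appear in \cite{Chewi,DEM,Shamir,CEMMU}. We borrow from this literature the idea of disclosing a Haar matrix one vector at a time, and from \cite{WS} the idea of distributing the links of a chain so that a proximal call acts locally.

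A second line gives upper bounds. Stochastic ADMM \cite{OHTG,AS} has the same rates as \textsf{SPDPEG}. Quadratic penalties were combined with accelerated stochastic gradients by Lan \cite{Lan12}, and by Lu and Xiao \cite{LX}, whose violation on convex problems decays faster than their objective error. For strongly convex problems with $F=I$, Deng et al.\ \cite{Deng} state violation $O(1/t)$ for arbitrary batch sizes, and $O(1/t^2)$ for growing batches that total $\Omega(t^2)$ samples. By \eqref{law}, that many samples are necessary for the latter rate in our class. We do not claim the exponent $3/2$ in the upper bound as new. It follows from any estimate $\Delta+\gamma V=O(1/t+\gamma^2/t^2)$, such as the one implicit in \cite{Deng}, on taking $\gamma\asymp\sqrt t$. To our knowledge no matching lower bound was known.

A third line is gradient sliding \cite{Lan16,LO}, which lets each oracle be called only as often as its own term requires. Our algorithm combines accelerated sliding \cite{LO} with a quadratic penalty and restarts \cite{GL}. Our lower bound shows that this separation of oracles fails once feasibility has a tolerance of its own.

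\section{Problem Set-Up and Methods}
Fix $L,D,M>0$, $\mu\in[0,L]$ and $\sigma,R\ge0$. Norms are Euclidean or spectral, and $c,C$ denote positive absolute constants. The class $\PCal$ consists of all instances of \eqref{prob}, in all finite dimensions, that satisfy the following assumptions.

\begin{assumption}
The set $\XCal$ is convex and compact with diameter at most $D$, the functions $r_1,r_2$ are real-valued and convex, and $\|F\|\le M$.
\end{assumption}

\begin{assumption}
On $\XCal$, the loss $l$ is $\mu$-strongly convex (convex if $\mu=0$) and has an $L$-Lipschitz gradient. The stochastic gradient $\nabla l(x,\xi)$ is unbiased, and $\ex\|\nabla l(x,\xi)-\nabla l(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{ass:mult}
There are a solution $x^*$ and a multiplier $\lambda^*$ with $\|\lambda^*\|\le R$ such that $(x^*,Fx^*)$ minimizes $l(x)+r_1(x)+r_2(z)-\ip{\lambda^*}{Fx-z}$ over $x\in\XCal$ and $z$.
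\end{assumption}

An \emph{$(n,t)$-algorithm} knows the parameters, $\XCal$ and $r_1$. In any adaptive order it may use $n$ stochastic gradients with independent samples, $t$ products with $F$, $t$ products with $F^\top$, and $t$ evaluations of $\prox_{\gamma r_2}$ with step-sizes $\gamma>0$ of its choice. It may randomize, and other computation is free. It returns $\tilde x\in\XCal$ and an integrable $\tilde z$. Its rules are measurable and defined for all sequences of answers. We make no linear-span assumption. Running \textsf{SPDPEG} for $t$ iterations gives an $(O(t),O(t))$-algorithm.

Put $\kappa=L/\mu$ and
\[
S=\frac{\sigma}{\sqrt n}+\frac{RM}{t},\qquad
\delta_-=\min\Big\{D,\ De^{-6n/\sqrt\kappa}+\frac S\mu\Big\},\qquad
\delta_+=\min\Big\{D,\ De^{-n/(260\sqrt\kappa)}+\frac S\mu\Big\},
\]
with $\delta_-=\delta_+=D$ if $\mu=0$. Algorithm~\ref{alg} will show that our lower bound is attained.

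\begin{algorithm}[ht]
\caption{Restarted Penalty Sliding}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} any $x\in\XCal$. If $\mu>0$, put $n_*=\lceil64\sqrt\kappa\rceil$ and $Q=\lfloor n/(2n_*)\rfloor$.
\IF{$\mu>0$, $Q\ge1$ and $S\le\mu D$}
\FOR{$i=Q-1,\dots,1,0$}
\STATE $x\leftarrow\textsf{Stage}\big(x;\ n_*+\lfloor2^{-i-2}n\rfloor,\ \lfloor2^{-i-1}t\rfloor,\ \mu/64\big)$;
\ENDFOR
\ELSE
\STATE $x\leftarrow\textsf{Stage}\big(x;\ n,\ t-1,\ 64L/n^2+S/D\big)$;
\ENDIF
\STATE \textbf{Output:} $\tilde x=x$ and $\tilde z=\prox_{r_2/\beta}(F\tilde x)$, where $\beta$ is the penalty of the last stage.
\end{algorithmic}
\end{algorithm}

The call $\textsf{Stage}(x^0;n',t',\Lambda)$ has three ingredients.
\begin{enumerate}
\item \textbf{Penalty:} If $t'\ge1$, put $\beta=\Lambda t'^2/(64M^2)$ and
\[
f_\beta(x)=\min_z\ r_2(z)+\tfrac\beta2\|Fx-z\|^2 .
\]
This function is convex. Its gradient $\beta F^\top(Fx-\prox_{r_2/\beta}(Fx))$ is $\beta M^2$-Lipschitz and costs one splitting operation of each kind.

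\item \textbf{Budgets:} Give $l$ the budget $n'$ and $f_\beta$ the budget $t'$. If $t'=0$, replace $f_\beta$ by the zero function, with budget $1$. Name the two functions $f_1,f_2$ so that their budgets satisfy $n_1\le n_2$.

\item \textbf{Sliding:} Put $K=n_1$, $m=\lfloor n_2/n_1\rfloor$, $\eta=\Lambda K^2$, $u^0=x^0$, and
\[
\tau_j=\frac2{j+1},\qquad\alpha_j=\frac{2j}{m(m+1)},\qquad\Gamma_j=\alpha_1+\dots+\alpha_j .
\]
For $k=1,\dots,K$, write $y_k(v)=(1-\tau_k)x^{k-1}+\tau_kv$, draw a stochastic gradient $g^k$ of $f_1$ at $y_k(u^{k-1})$, and put
\[
\psi_k(v)=k\ip{g^k}{v}+kr_1(v)+\tfrac\eta2\|v-u^{k-1}\|^2,\qquad v^0=\bar v^0=u^{k-1}.
\]
For $j=1,\dots,m$, draw a stochastic gradient $\hat g^j$ of $f_2$ at $y_k\big((1-\tau_j)\bar v^{j-1}+\tau_jv^{j-1}\big)$ and set
\begin{equation}\label{update}
v^j=\argmin_{v\in\XCal}\ \alpha_j\big[k\ip{\hat g^j}{v}+\psi_k(v)\big]+\frac{\eta(1+\Gamma_{j-1})}2\|v-v^{j-1}\|^2
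\end{equation}
and $\bar v^j=(1-\tau_j)\bar v^{j-1}+\tau_jv^j$. Then set $u^k=v^m$ and $x^k=y_k(\bar v^m)$. The stage returns $x^K$. Each update \eqref{update} is one proximal step for $r_1$ over $\XCal$.
\end{enumerate}

\section{Main Result}
For fixed parameters with $\sigma>0$, our results give the following picture.
\begin{enumerate}
\item If $l$ is convex and $n=t$, the optimal violation is $\Theta(1/t)$, and it is attained with $|\Delta|=O(1/\sqrt t)$.
\item If $l$ is strongly convex and $n=t$, the optimal violation is $\Theta(t^{-3/2})$, and it is attained with $|\Delta|=O(1/t)$.
\item Even when $\lambda^*=0$, violation $\epsilon$ requires $t\ge cMD/\epsilon$ or $t\sqrt n\ge c\sigma M/(\mu\epsilon)$. Where the noise term dominates, halving $t$ costs a factor of four in $n$.
\end{enumerate}

We begin with the lower bound.

\begin{theorem}\label{thm:lower}
Let $n,t\ge1$, $L\ge4\mu$, $G>0$ and $G\ge R$. For every $(n,t)$-algorithm there is an instance in $\PCal$, with $r_1=0$ and $G$-Lipschitz $r_2$, on which
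\begin{equation}\label{lower}
\Delta+GV\ \ge\ P(\ex[\tilde x])-P^*\ \ge\ c\Big(\mu\delta_-^2+\frac{GM\delta_-}{t}\Big).
\end{equation}
This remains true if either $r_2$ or $F$ is given to the algorithm in full.
\end{theorem}

The version with $F$ given covers methods, such as ADMM without linearization, that solve linear systems in $F$ exactly. The condition $L\ge4\mu$ is used only for the exponential term of $\delta_-$. The noise term is obtained with $l(x,\xi)=\frac\mu2\|x-\xi\|^2$ and Gaussian $\xi$. The matching upper bound holds for a stronger measure of violation.

\begin{theorem}\label{thm:upper}
For $n\ge1$ and $t\ge2$, Algorithm~\ref{alg} is an $(n,t)$-algorithm. On every instance in $\PCal$,
\[
V\le\big(\ex\|F\tilde x-\tilde z\|^2\big)^{1/2}\le\frac{CM\delta_+}{t},\qquad
|\Delta|\le C\Big[\Big(\mu+\frac L{n^2}\Big)\delta_+^2+S\delta_+\Big].
\]
\end{theorem}

\begin{corollary}\label{cor}
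Let $t\ge2$ and $L\ge4\mu$.
\begin{enumerate}
\item[(a)] Among the $(n,t)$-algorithms for which $\Delta$ is bounded above on $\PCal$, the minimax values of $V$ and of $(\ex\|F\tilde x-\tilde z\|^2)^{1/2}$ both lie between $cM\delta_-/t$ and $CM\delta_+/t$.
\item[(b)] Let $\mu>0$, $n\ge\sqrt\kappa$, $G\ge R$, $G>0$ and $De^{-n/(260\sqrt\kappa)}\le S/\mu\le D$. Over the instances in $\PCal$ with $G$-Lipschitz $r_2$, the minimax value of $\ex[P(\tilde x)]-P^*$ is, up to absolute constants,
\[
\frac{\sigma^2}{\mu n}+\frac{G\sigma M}{\mu t\sqrt n}+\frac{GRM^2}{\mu t^2}.
\]
\end{enumerate}
\end{corollary}

Part (a) is \eqref{law}. It shows that no finite uniform allowance for the objective error buys a smaller violation. In part (b), the middle term is invisible in the usual setting $R=G$, where it is the geometric mean of the other two. It dominates when $R\ll\sigma t/(M\sqrt n)\ll G$.

For a hard affine constraint, the product form is exact. Consider the Gaussian model
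\begin{equation}\label{gauss}
\min_x\ \ex\Big[\frac\mu2\|x-\xi\|^2\Big]\quad\text{s.t.}\quad Fx=\bar z,
\end{equation}
where $\mu,\sigma>0$, $\xi\sim\mathcal N(x^*,\Sigma)$, $\mu^2\operatorname{tr}\Sigma\le\sigma^2$, $\|F\|\le M$ and $Fx^*=\bar z$. The algorithm knows $\bar z$, but not $x^*$ or $\Sigma$. The optimal multiplier is zero.

\begin{theorem}\label{thm:exact}
Let $n,t\ge1$ and $0<\rho\le\infty$. Over all $(n,t)$-algorithms with unrestricted output, and all finite-dimensional instances of \eqref{gauss} with $\|x^*\|\le\rho$,
\[
\inf\ \sup\ \big(\ex\|F\tilde x-\bar z\|^2\big)^{1/2}=\frac{M}{2t+1}\Big(\frac1{\rho^2}+\frac{n\mu^2}{\sigma^2}\Big)^{-1/2}.
\]
\end{theorem}

\begin{remark}
In \eqref{gauss} the sample mean is exactly feasible in expectation. A lower bound on $V$ must therefore prevent the algorithm from cancelling its bias by overshooting. In Theorem~\ref{thm:lower} we do this with a ball of radius $\Theta(\delta_-)$ that has the solution on its boundary.
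\end{remark}

The instances above depend on $t$. Our last theorem shows that, for hard constraints in $\ell^2$, instance-dependent constants do not improve the exponent $3/2$.

\begin{theorem}\label{thm:single}
Let $\epsilon_t>0$ tend to zero. For each $t$, let $\tilde x^t$ be the output of some $(t,t)$-algorithm for \eqref{gauss} in $\ell^2$ with the additional constraint $x\in\XCal$. There is one instance, with $\XCal\ni x^*$ convex and compact of diameter at most $D$, on which
\[
\limsup_{t\to\infty}\ \frac{\|F\,\ex[\tilde x^t]-\bar z\|}{\epsilon_t\,t^{-3/2}}=\infty .
\]
\end{theorem}

\section{Proof}
All our lower bounds rest on one lemma, which says that information moves along a chain of random rotations by one link per round. Let $U_1=I$, and let $U_2,\dots,U_m$ be independent Haar orthogonal $d\times d$ matrices. Fix a unit vector $a\in\br^d$ and a subspace $W_0\subset\br^d$ of dimension at most $n$. A player is told $W_0$ and the restrictions of all $U_j$ to $W_0$. In each of $T$ rounds it submits up to two vectors at each index $j$. For each vector $v$ submitted at $j$, it receives $U_{j'}U_j^\top v$ for the neighbors $j'=j\pm1$ in $\{1,\dots,m\}$. We write $\Pi_W$ for the orthogonal projection onto $W$.

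\begin{lemma}\label{lem:chain}
Let $d>n+2mT$. For every adaptive randomized player there is a random subspace $W\subset\br^d$ such that each vector submitted at an index $j$ in a round $i<j$ lies in $U_jW$, and
\[
\ex\|\Pi_Wa\|^2\le\|\Pi_{W_0}a\|^2+\frac{2mT}{d-n-2mT}.
\]
\end{lemma}

\begin{proof}
Fix the player's seed. We disclose more than the player asks for. At the start of round $i$, the disclosed information includes $U_1,\dots,U_i$, a subspace $W$, and the restrictions of all $U_j$ to $W$. Initially $W=W_0$. We maintain the following invariant: given all disclosures, the remaining matrices are independent, and each is uniform among the orthogonal matrices with its disclosed restriction.

In round $i$, process the vectors submitted at indices $j>i$ one at a time. Suppose that such a vector is not in $U_jW$. Its normalized component $w$ orthogonal to $U_jW$ is determined by the disclosed information. Disclose $u=U_j^\top w$, which by the invariant is uniform on the unit sphere of $W^\perp$. Then disclose $U_{j'}u$ for all $j'$, and replace $W$ by $W+\operatorname{span}(u)$. Each disclosure applies one matrix, or its transpose, to a vector that is already determined. Hence the invariant is preserved. At the end of the round, disclose $U_{i+1}$ if $i<m$.

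All answers of round $i$ are now determined. For $j\le i$, both matrices in $U_{j'}U_j^\top v$ are disclosed. For $j>i$, the vector $U_j^\top v$ is known and lies in $W$.

There are at most $2mT$ enlargements. Each raises $\|\Pi_Wa\|^2$ by $\ip ua^2$, whose conditional mean is at most $1/\dim W^\perp\le1/(d-n-2mT)$. The final $W$ has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Let $N\ge2$. For $x\in\br^N$ put $x_j'=x_j$ for $j<N$ and $x_N'=\sqrt2x_N$. Define a weighted fused Lasso matrix $J$ by
\[
(Jx)_1=x_1/\sqrt2,\qquad(Jx)_j=(x_j'-x_{j-1}')/2\quad(2\le j\le N).
\]
The inequality $(u-v)^2\le2u^2+2v^2$ gives $\|J\|\le1$. Since $x_j'=\sqrt2(Jx)_1+2\sum_{i=2}^j(Jx)_i$, Cauchy--Schwarz gives $x_j'^2\le(4j-2)\|Jx\|^2$, and summing gives $\|x\|^2\le2N^2\|Jx\|^2$.

Take $m=2N$ rotations as above, and put
\[
A=\diag(U_1,U_3,\dots,U_{2N-1})\,(J\otimes I_d)\,\diag(U_2,U_4,\dots,U_{2N})^\top .
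\]
For $x=(x_1,\dots,x_N)\in(\br^d)^N$, the preceding estimates become
\begin{equation}\label{Afacts}
\|A\|\le1,\qquad\|A^{-1}\|\le\sqrt2N,\qquad\|x_N\|\le\sqrt{2N-1}\,\|Ax\|.
\end{equation}
Let $\vartheta=(\sqrt2,\dots,\sqrt2,1)/\sqrt{2N-1}$, a unit vector. Define the isometry $\Theta v=(\vartheta_jU_{2j}v)_{j\le N}$ and the hidden unit vector $\theta=\Theta a$. Then
\[
b:=A\theta=(a,0,\dots,0)/\sqrt{2N-1}
\]
does not depend on the rotations. Row block $j$ of $A$ sits at index $2j-1$ and column block $j$ at index $2j$. Nonzero blocks join neighboring indices, so a product with $A$ or $A^\top$ takes one round.

The next lemma allows the player to see noisy copies of $\theta$ as well. The noise is placed in the range of $\Theta$, so that it cannot be removed by averaging along the chain.

\begin{lemma}\label{lem:hidden}
Let $s>0$, and let $g_1,\dots,g_n\sim\mathcal N(0,I_d/d)$ be independent of each other and of the rotations. A player is given $\Theta(a+sg_i)$ for $i\le n$, plays $2t$ rounds, and returns $\tilde x\in(\br^d)^N$. Put $p=n/(n+s^2)$, or $p=0$ if the player is given no samples.
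\begin{enumerate}
\item[(a)] There is a random subspace $W$ with $\tilde x_j\in U_{2j}W$ for all $j>t$, and $\ex\|\Pi_Wa\|^2\le p+o(1)$ as $d\to\infty$, uniformly over players.
\item[(b)] If $N=8t+1$, $p\le1/17$, $\|\tilde x\|\le\rho$ and $d$ is large enough, then $\ex\ip\theta{\tilde x}\le\rho/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\zeta_i=a+sg_i$ and put $W_0=\operatorname{span}(\zeta_1,\dots,\zeta_n)$, or $W_0=\{0\}$ if there are no samples. The samples are determined by the restrictions of the rotations to $W_0$. Regard $\tilde x_j$ as submitted at index $2j$ in round $2t+1$, and apply Lemma~\ref{lem:chain}. As $d\to\infty$, the Gram matrix of the $\zeta_i$ tends in probability to $\mathbf1\mathbf1^\top+s^2I$, and $\ip{\zeta_i}a\to1$. By bounded convergence,
\[
\ex\|\Pi_{W_0}a\|^2\to\mathbf1^\top(\mathbf1\mathbf1^\top+s^2I)^{-1}\mathbf1=p .
\]
This proves (a). For (b), note that $\sum_{j\le t}\vartheta_j^2=2t/(16t+1)\le1/8$. Therefore
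\[
\ip\theta{\tilde x}\le\sum_{j\le t}\vartheta_j\|\tilde x_j\|+\|\Pi_Wa\|\sum_{j>t}\vartheta_j\|\tilde x_j\|
\le\rho\big(\tfrac18+\|\Pi_Wa\|^2\big)^{1/2}.
\]
For large $d$ we have $\ex\|\Pi_Wa\|^2\le1/8$, and Jensen's inequality finishes the proof.
\end{proof}

We now prove Theorem~\ref{thm:lower}. The first inequality in \eqref{lower} follows from Jensen's inequality and the Lipschitz property of $r_2$. For the second, take $N=8t+1$ and $d$ large. Then $\|A^{-1}\|\le13t$.

\medskip\noindent\textbf{The regularizer.} For a radius $\rho$ chosen below, put $r_2(z)=G\|Bz-\frac M2\rho b\|$, where $BB^\top=I$, $BF=\frac M2A$ and $\|F\|\le M$. Then $r_2$ is $G$-Lipschitz and
\begin{equation}\label{r2}
r_2(Fx)=\tfrac12GM\|A(x-\rho\theta)\|.
\end{equation}
If $r_2$ is to be given to the algorithm, take $B=I$ and $F=\frac M2A$. Then $r_2$ is deterministic, and the matrix products take $2t$ rounds.

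If $F$ is to be given, write $A=A_1+A_2$, where $A_1$ is the block diagonal part. The matrix $A_1A_1^\top+A_2A_2^\top$ is deterministic and diagonal, with entries $1/2$ and $3/4$. Take
\[
B=\big[\,A_1,\ A_2,\ (I-A_1A_1^\top-A_2A_2^\top)^{1/2}\,\big],\qquad Fx=\tfrac M2(x,x,0).
\]
Now $F$ is deterministic. Moreover $\prox_{\gamma r_2}(w)=w-B^\top v$, where $v$ is the projection of $Bw-\frac M2\rho b$ onto the ball of radius $\gamma G$. A proximal call thus takes two rounds, and the total is again $2t$ rounds.

\medskip\noindent\textbf{The loss.} We give three constructions, one for each term of $\delta_-$, and use the one with the largest $\rho$. If $\mu=0$ we use the first. This ensures $\rho\ge c\delta_-$. In each construction the solution has $x$-component $\rho\theta$, and we show that, on average over the rotations,
\begin{equation}\label{corr}
\ex\ip\theta{\tilde x}\le\tfrac58\rho .
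\end{equation}

\emph{Case 1: the multiplier.} Let $\rho=\min\{D/2,\,RM/(52\mu t)\}$, with $\rho=D/2$ if $\mu=0$. Let $\XCal$ be the ball of radius $\rho$ about the origin, and let $l(x)=\frac\mu2\|x\|^2$, without noise. Then
\begin{equation}\label{omega}
\nabla l(\rho\theta)=A^\top\omega,\qquad\text{where}\quad\|\omega\|\le13t\mu\rho\le RM/4 .
\end{equation}
The vector $\lambda^*=\frac2MB^\top\omega$ has norm at most $R/2$ and satisfies $F^\top\lambda^*=\nabla l(\rho\theta)$. Also $-\lambda^*$ belongs to $\partial r_2(\rho F\theta)=\{B^\top v:\|v\|\le G\}$. So Assumption~\ref{ass:mult} holds. The loss is deterministic, and Lemma~\ref{lem:hidden}(b) gives \eqref{corr}.

\emph{Case 2: the noise.} Let $\rho=\min\{D/2,\,\sigma/(4\mu\sqrt n)\}$, and let $\XCal$ again be the ball of radius $\rho$. Take
\[
l(x,\xi)=\tfrac\mu2\|x-\xi\|^2,\qquad\xi=\rho\,\Theta(a+4\sqrt n\,g),\qquad g\sim\mathcal N(0,I_d/d).
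\]
The gradient variance is $16n\mu^2\rho^2\le\sigma^2$. The point $\rho\theta$ minimizes $l$ and makes $r_2(Fx)$ vanish, so $\lambda^*=0$. Give the algorithm all $n$ samples in advance. Lemma~\ref{lem:hidden}(b) with $p=1/17$ gives \eqref{corr}.

\emph{Case 3: the condition number.} Let $\rho=De^{-6n/\sqrt\kappa}/432$. We add a variable $y\in(\br^d)^{2n}$, which $F$ ignores, and arrange that $\nabla l$ depends on $\theta$ only near the minimizer of a hard quadratic in $y$. The symbol $\tilde x$ in \eqref{corr} now denotes the $x$-component of the output.

Let $U_1'=I,U_2',\dots,U_{2n}'$ be a second, independent chain. Let $q\in(0,1)$ solve $(1-q)^2/q=32/\kappa$. Since $(1-q)^2/q\ge(\log q)^2$, we have $q\ge e^{-6/\sqrt\kappa}$. Write $\hat y_j=U_j'^\top y_j$ and $\hat y_0=D'a$, and define a rotated form of Nesterov's quadratic \cite{Nes}:
\[
h(y)=\mu\|y\|^2+\frac L{32}\Big(\sum_{j=1}^{2n}\|\hat y_j-\hat y_{j-1}\|^2+(1-q)\|\hat y_{2n}\|^2\Big).
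\]
Its Hessian has eigenvalues in $[2\mu,\,2\mu+L/4]$. Substitution shows that its minimizer is $y_j^*=D'q^jU_j'a$. Choose $D'$ so that $\|y^*\|=D/4$. Then
\begin{equation}\label{tail}
\Big(\sum_{j>n}\|y_j^*\|^2\Big)^{1/2}=\frac D4\cdot\frac{q^n}{\sqrt{1+q^{2n}}}\ge72\rho .
\end{equation}
Let $\XCal=\{\|y\|\le D/4\}\times\{\|x\|\le\rho\}$, which has diameter at most $D$. With $\chi(u)=(1-\|u\|^2)_+^3$, define the noiseless losses
\[
l_0(y,x)=h(y)+\mu\|x\|^2,\qquad
l(y,x)=l_0(y,x)-2\mu\rho\,\ip\theta{x-\rho\theta}\ \chi\Big(\frac{(y-y^*,\ x-\rho\theta)}{36\rho}\Big).
\]
The function $\chi$ is $C^2$ and supported in the unit ball, with $\|\nabla\chi\|\le6$ and $\|\nabla^2\chi\|\le6$. Hence
\[
\|\nabla^2(l-l_0)\|\le2\mu\rho\Big(\frac{2\cdot6}{36\rho}+\frac{36\rho\cdot6}{(36\rho)^2}\Big)=\mu .
\]
As $L\ge4\mu$, the Hessian of $l$ has eigenvalues in $[\mu,L]$. Also $\nabla l(y^*,\rho\theta)=0$, so this point is the solution and $\lambda^*=0$.

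Run the algorithm with $l_0$ in place of $l$. Conditionally on the second chain, $l_0$ is deterministic, so Lemma~\ref{lem:hidden}(b) gives $\ex\ip\theta{\tilde x}\le\rho/2$ for this run. Conditionally on the first chain, the run is a player with $n$ rounds on the second chain. Lemma~\ref{lem:chain}, with $W_0=\{0\}$, gives a subspace $W'$ such that every gradient query has $y_j\in U_j'W'$ for all $j>n$. For large $d$, Markov's inequality gives $\|a-\Pi_{W'}a\|\ge1/2$ with probability at least $15/16$. On that event, \eqref{tail} shows that every query has $\|y-y^*\|\ge36\rho$. At such points $\nabla l=\nabla l_0$, so the runs with $l$ and $l_0$ coincide. The run with $l$ therefore has $\ex\ip\theta{\tilde x}\le\rho/2+2\rho/16$, which is \eqref{corr}.

\medskip\noindent\textbf{The error.} By \eqref{corr} we may fix the rotations so that $\ip\theta{\ex[\tilde x]}\le3\rho/4$, where the expectation is now over the samples and the seed only. Then
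\begin{equation}\label{nu}
\|\ex[\tilde x]-\rho\theta\|\ge\frac\rho4,\qquad\nu:=\|A(\ex[\tilde x]-\rho\theta)\|\ge\frac{\rho}{52t}.
\end{equation}
The gradient of $l$ at the solution is given by \eqref{omega} in Case 1, and is zero in the other cases. By strong convexity, \eqref{r2} and $G\ge R$, the value of $P-P^*$ at the mean output is at least
\[
\frac{\mu\rho^2}{32}-\frac{RM}4\nu+\frac{GM}2\nu\ \ge\ \frac{\mu\rho^2}{32}+\frac{GM\rho}{208\,t}.
\]
This proves \eqref{lower}. \qed

\begin{remark}
Random budgets, as used in multilevel debiasing, do not help. Suppose that the four budgets hold only in expectation, on every instance. Stop the algorithm before it exceeds $64$ times any of them. This happens with probability at most $1/16$, and so changes $\ex\ip\theta{\tilde x}$ by at most $\rho/8$. Since $\frac58+\frac18=\frac34$, the proof gives \eqref{lower} with $(64n,64t)$ in place of $(n,t)$.
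\end{remark}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor}}
\begin{lemma}\label{lem:slide}
For $i=1,2$, let $f_i$ be convex on $\XCal$, with $L_i$-Lipschitz gradient and unbiased stochastic gradients of variance at most $\sigma_i^2$. Let $\Lambda>0$ satisfy $\Lambda\ge64\max_iL_i/n_i^2$, and put $\Psi=f_1+f_2+r_1$. For every fixed $u\in\XCal$, the sliding iteration satisfies
\[
\ex[\Psi(x^K)]-\Psi(u)\le2\Lambda\|u-x^0\|^2+\frac4\Lambda\Big(\frac{\sigma_1^2}{n_1}+\frac{\sigma_2^2}{n_2}\Big).
\]
\end{lemma}

\begin{proof}
We use one standard estimate twice. Let $f$ be convex with $L_f$-Lipschitz gradient. Let $\Gamma\ge0$, $\alpha>0$ and $\eta\ge2L_f\alpha^2/(\Gamma+\alpha)$. For $x,v,v^+\in\XCal$ put $y=\frac{\Gamma x+\alpha v}{\Gamma+\alpha}$, $x^+=\frac{\Gamma x+\alpha v^+}{\Gamma+\alpha}$ and $g=\nabla f(y)+e$. Smoothness and convexity at $y$, followed by Young's inequality, give
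\begin{align}
(\Gamma+\alpha)f(x^+)-\Gamma f(x)-\alpha f(u)
&\le\alpha\ip{\nabla f(y)}{v^+-u}+\tfrac\eta4\|v^+-v\|^2\nonumber\\
&\le\alpha\ip g{v^+-u}+\tfrac\eta2\|v^+-v\|^2+\tfrac{\alpha^2}\eta\|e\|^2+\alpha\ip e{u-v}.\label{onestep}
\end{align}
In both applications the last term has mean zero.

Fix $k$, and put $\Omega_k=k(k+1)/2$ and $\varphi_k(v)=\Omega_kf_2(y_k(v))$. The gradient of $\varphi_k$ is $2L_2$-Lipschitz, and $k\hat g^j$ estimates it with variance at most $k^2\sigma_2^2$. We have $\alpha_j/\Gamma_j=\tau_j$ and $\alpha_j^2/\Gamma_j\le4/m^2$. Since $Km\ge n_2/2$, we also have $\eta\ge16L_2/m^2$. Thus \eqref{onestep} applies to $\varphi_k$ with $(\Gamma,\alpha,x,v,v^+)=(\Gamma_{j-1},\alpha_j,\bar v^{j-1},v^{j-1},v^j)$. The objective in \eqref{update} is $\eta(1+\Gamma_j)$-strongly convex, so
\begin{multline*}
\alpha_j\big[k\ip{\hat g^j}{v^j-u}+\psi_k(v^j)-\psi_k(u)\big]+\tfrac\eta2\|v^j-v^{j-1}\|^2\\
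\le\tfrac{\eta(1+\Gamma_{j-1})}2\|u-v^{j-1}\|^2-\tfrac{\eta(1+\Gamma_j)}2\|u-v^j\|^2 .
\end{multline*}
Add this to \eqref{onestep} and sum over $j$. Using $\Gamma_m=1$, $\sum_j\alpha_j^2\le2/m$, $\bar v^m=\sum_j\alpha_jv^j$ and the convexity of $\psi_k$, we obtain
\begin{equation}\label{inner}
\ex\big[(\varphi_k+\psi_k)(\bar v^m)-(\varphi_k+\psi_k)(u)\big]
\le\ex\big[\tfrac\eta2\|u-u^{k-1}\|^2-\eta\|u-u^k\|^2\big]+\frac{2k^2\sigma_2^2}{m\eta}.
\end{equation}

Since $\eta\ge4L_1$, \eqref{onestep} also applies to $f_1$ with $(\Gamma,\alpha,x,v,v^+)=(\Omega_{k-1},k,x^{k-1},u^{k-1},\bar v^m)$. Add it to \eqref{inner}, and use $\varphi_k(\bar v^m)=\Omega_kf_2(x^k)$ together with the convexity bounds
\[
\varphi_k(u)\le\Omega_{k-1}f_2(x^{k-1})+kf_2(u),\qquad\Omega_kr_1(x^k)\le\Omega_{k-1}r_1(x^{k-1})+kr_1(\bar v^m).
\]
The result is
\[
\ex\big[\Omega_k\Psi(x^k)-\Omega_{k-1}\Psi(x^{k-1})\big]-k\Psi(u)
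\le\eta\,\ex\big[\|u-u^{k-1}\|^2-\|u-u^k\|^2\big]+\frac{k^2}\eta\Big(\sigma_1^2+\frac{2\sigma_2^2}m\Big).
\]
Sum over $k$, use $\sum_kk^2\le K\Omega_K$, and divide by $\Omega_K\ge K^2/2$.
\end{proof}

To prove Theorem~\ref{thm:upper}, consider a stage with output $x$. Every stage of Algorithm~\ref{alg} has $\Lambda\ge64L/n'^2$, and $\Lambda=64\beta M^2/t'^2$ if $t'\ge1$. So Lemma~\ref{lem:slide} applies, conditionally on the starting point $x^0$. Put
\[
H=2\Lambda\,\ex\|x^0-x^*\|^2+\frac{64}\Lambda\Big(\frac\sigma{\sqrt{n'}}+\frac{RM}{\max\{t',1\}}\Big)^2 .
\]

Suppose that $t'\ge1$. Let $z=\prox_{r_2/\beta}(Fx)$, $w=Fx-z$ and $\Phi=l(x)+r_1(x)+r_2(z)-P^*$. Since $\Psi(x^*)\le P^*$, we have $\Phi+\frac\beta2\|w\|^2\le\Psi(x)-\Psi(x^*)$. Assumption~\ref{ass:mult} gives
\[
\Phi\ge\tfrac\mu2\|x-x^*\|^2-R\|w\|\ge\tfrac\mu2\|x-x^*\|^2-\tfrac\beta4\|w\|^2-R^2/\beta .
\]
Together with Lemma~\ref{lem:slide} at $u=x^*$, these inequalities yield
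\begin{equation}\label{stage}
\ex\big[\tfrac\mu2\|x-x^*\|^2+\tfrac\beta4\|w\|^2\big]\le H,\qquad|\ex\Phi|\le2H .
\end{equation}
If $t'=0$, then $\Lambda=\mu/64$ and $\Psi=l+r_1$. Assumption~\ref{ass:mult} now gives
\[
\Psi(x)-\Psi(x^*)\ge\tfrac\mu2\|x-x^*\|^2-RM\|x-x^*\|\ge\tfrac\mu4\|x-x^*\|^2-R^2M^2/\mu .
\]
So $\frac\mu4\ex\|x-x^*\|^2\le H$ holds for every stage.

In the single-stage branch we have $\delta_+\ge e^{-1/2}D$, because $\mu=0$, or $S>\mu D$, or $n<2n_*\le130\sqrt\kappa$. Also $H\le C\Lambda D^2\le C(LD^2/n^2+SD)$ and $\beta\ge c\Lambda t^2/M^2$. Both claims follow from \eqref{stage}.

In the other branch, the stages use at most $Qn_*+n/2\le n$ samples. They use at most $t-1$ splitting operations of each kind, which leaves one for $\tilde z$. Let $E_i$ be the value of $\ex\|x-x^*\|^2$ after stage $i$, and let $E_Q\le D^2$ be its initial value. In stage $i$ we have $n'\ge2^{-i-2}n$ and $\max\{t',1\}\ge2^{-i-2}t$. Hence
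\[
E_i\le\tfrac18E_{i+1}+C4^iS^2/\mu^2,\qquad\text{and so}\qquad E_1\le C\big(8^{-Q}D^2+S^2/\mu^2\big).
\]
Since $Q\ge n/(260\sqrt\kappa)$ and $S\le\mu D$, this is at most $C\delta_+^2$. The last stage therefore has $H\le C\mu\delta_+^2$. It also has $t'\ge1$ and $\beta\ge c\mu t^2/M^2$, so \eqref{stage} again gives both claims. \qed

\medskip
For Corollary~\ref{cor}(a), divide \eqref{lower} by $G$ and let $G\to\infty$. The upper bound is Theorem~\ref{thm:upper}. Under the hypotheses of (b), both $\delta_-$ and $\delta_+$ lie in $[S/\mu,\,2S/\mu]$, and $L/n^2\le\mu$. We have
\[
P(\ex[\tilde x])-P^*\le\ex[P(\tilde x)]-P^*\le\Delta+G\,\ex\|F\tilde x-\tilde z\|.
\]
The two theorems thus show that the minimax value has order $S^2/\mu+GMS/(\mu t)$. This is the stated order, because $R\le G$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
For the lower bound it suffices to treat finite $\rho$. Take $N=t+1$, $F=MA$, $\bar z=M\rho b$, and $\xi=\rho\,\Theta(a+sg)$ with $s=\sigma/(\mu\rho)$ and $g\sim\mathcal N(0,I_d/d)$. This is an instance of \eqref{gauss} with $x^*=\rho\theta$. By Lemma~\ref{lem:hidden}(a), $\tilde x_N\in U_{2N}W$. The last inequality in \eqref{Afacts} gives
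\[
\|F\tilde x-\bar z\|\ge\frac{M\|\tilde x_N-\rho\vartheta_NU_{2N}a\|}{\sqrt{2t+1}}\ge\frac{M\rho}{2t+1}\|a-\Pi_Wa\|.
\]
Square this and average over the rotations, the samples and the seed. As $d\to\infty$,
\[
\rho^2\,\ex\|a-\Pi_Wa\|^2\ge\frac{\rho^2s^2}{n+s^2}-o(1)=\Big(\frac1{\rho^2}+\frac{n\mu^2}{\sigma^2}\Big)^{-1}-o(1),
\]
which proves the lower bound.

For the upper bound we compose linear shrinkage, as in \cite{Pinsker}, with the Chebyshev method, as in \cite{Nem}. Each stochastic gradient reveals its sample. Let $v=\sigma^2/(\mu^2n)$, and let $\hat x$ be the sample mean multiplied by $(1+v/\rho^2)^{-1}$. The bias--variance decomposition gives $\ex\|\hat x-x^*\|^2\le(\rho^{-2}+v^{-1})^{-1}$. With $T_{2t+1}$ the Chebyshev polynomial, define polynomials $\pi$ and $\pi_1$, of degrees $t$ and $t-1$, by
\[
\pi(u^2)=\frac{(-1)^tT_{2t+1}(u)}{(2t+1)u}=1-u^2\pi_1(u^2).
\]
Return $\tilde x=\hat x-M^{-2}\pi_1(F^\top F/M^2)F^\top(F\hat x-\bar z)$. This takes $t$ products with each of $F$ and $F^\top$, and $\tilde x-x^*=\pi(F^\top F/M^2)(\hat x-x^*)$. Since $|u\,\pi(u^2)|\le1/(2t+1)$ on $[0,1]$, we conclude that $\|F\tilde x-\bar z\|\le M\|\hat x-x^*\|/(2t+1)$. \qed

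\subsection{Proof of Theorem \ref{thm:single}}
Choose $t_1<t_2<\cdots$ so that $\epsilon_{t_i}\le4^{-i}$ and $\rho_i:=2^{-i}\sigma/(4\mu\sqrt{t_i})\le2^{-i}D/2$. For each $i$, take an independent copy of the matrix, the ball and the Gaussian sample of Case 2, with $n=t=t_i$ and radius $\rho_i$. Mark its data by a superscript $(i)$. Let $\XCal$ be the product of the balls, and put
\[
F=\bigoplus_iMA^{(i)},\qquad\bar z=\big(M\rho_ib^{(i)}\big)_i,\qquad\xi=\big(\xi^{(i)}\big)_i .
\]
Then $\XCal$ is compact in $\ell^2$ with diameter at most $D$, and the gradient variance is $\sum_i4^{-i}\sigma^2\le\sigma^2$.

Let $Y_i\in[-1,1]$ be the inner product of $\theta^{(i)}/\rho_i$ with the $i$-th component of $\ex[\tilde x^{t_i}]$. It is a function of the rotations. Condition on the rotations and samples of all other summands. Lemma~\ref{lem:hidden}(b) then applies to the $i$-th summand, so $Y_i$ has mean at most $1/2$. Markov's inequality for $1+Y_i$ gives $\Pr(Y_i\le3/4)\ge1/7$. By the reverse Fatou lemma, there is a choice of all rotations for which $Y_i\le3/4$ infinitely often. For these $i$, the estimate \eqref{nu} gives
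\[
\|F\,\ex[\tilde x^{t_i}]-\bar z\|\ge\frac{M\rho_i}{52\,t_i}\ge2^i\cdot\frac{\sigma M}{208\,\mu}\cdot\epsilon_{t_i}t_i^{-3/2},
\]
and the theorem follows. \qed

\section{Conclusions}
We have determined how far the feasibility guarantees of \textsf{SPDPEG} can be improved. The optimal violation is $\Theta(1/t)$ for convex losses and $\Theta(t^{-3/2})$ for strongly convex losses, and both are attained together with the optimal objective error. In general, the minimax violation is $\|F\|/t$ times the distance within which the solution can be located. In the Gaussian model this factorization is exact, so estimating first and restoring feasibility afterwards is minimax optimal among all adaptive procedures.

Our lower bounds need a dimension that grows with the budgets, and the constants in the exponents of $\delta_-$ and $\delta_+$ differ. The hard noise is also strongly anisotropic. It remains to find the minimax violation in a fixed dimension, and under isotropic noise.

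\end{document}
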